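# The Exact Deviation Rate of Bootstrap Ensembles for Model and Variable Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search over models can be stabilized by repeating it on Bayesian bootstrap copies of the data and averaging the results. We determine how reliable such an ensemble can be. Take $n$ observations from an arbitrary distribution, $M$ candidate predictors and a bounded squared loss. Up to absolute constants, the smallest excess risk that a resampling ensemble can guarantee with probability $1-\delta$ is
$$
\min\left\{1,\ \frac{\log M}{n}+\min\Big\{\frac{\log M}{\log\log M}\cdot\frac{\log(1/\delta)}{n},\ \sqrt{\frac{\log(1/\delta)}{n}}\Big\}\right\}.
$$
A Bayesian bootstrap with a suitable Dirichlet parameter attains this rate, and no data-independent reweighting of the observations improves on it. We also find the exact tail exponent of the ordinary Bayesian bootstrap and of bagging. Without tuning, both attain the optimal rate $\log M/n$ at every fixed confidence level. The posterior mode and the posterior mean do not. The upper bounds allow inexact search, and they apply to best subset regression with arbitrarily correlated covariates.

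## 1 Introduction

Suppose that a response $Y$ is to be predicted from covariates $X$, given $n$ independent observations and a collection $\mathcal F$ of $M$ candidate predictors. In variable selection, the candidates are sparse linear functions. Write $R(f)=\mathbb E(Y-f(X))^2$. Since no candidate need be correct, an estimator $\bar f$ is judged by its excess risk
$$
R(\bar f)-R^*,\qquad R^*=\min_{f\in\mathcal F}R(f).
$$

The best-fitting candidate can change abruptly with the data. Breiman (1996) introduced bagging to remedy this, and Clyde and Lee (2001) combined it with the Bayesian bootstrap of Rubin (1981). Wang, Liang and Ji (2016) used the idea in place of MCMC for Bayesian variable selection. Their BBEM algorithm searches for the maximum a posteriori (MAP) model under many Dirichlet weightings, and it predicts from averages over the runs. Their theorem concerns a single run in a correctly specified model with $p<n$. Their case for the ensemble is empirical. This leaves a basic question: how much reliability does resampling buy?

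Aggregation theory supplies the benchmarks.

- A rule that returns one candidate, such as the MAP, has worst-case excess risk of order at least $\sqrt{\log M/n}$ (Juditsky, Rigollet and Tsybakov, 2008). The optimal order is $\log M/n$ (Tsybakov, 2003).
- The posterior mean, or exponentially weighted aggregate, is optimal in expectation at a large constant temperature (Høgsgaard, Rebeschini and Wegel, 2026). Nevertheless, its excess risk can be of order $n^{-1/2}$ with constant probability (Dai, Rigollet and Zhang, 2012; Lecué and Mendelson, 2013).
- The star estimator (Audibert, 2007) and $Q$-aggregation (Lecué and Rigollet, 2014) attain $(\log M+\log(1/\delta))/n$ with probability $1-\delta$. They optimize criteria built for this purpose.

The second item is possible because an average of candidates can have negative excess risk. A bound in expectation therefore says little about the data set at hand, and we study deviations.

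Earlier theory for bagging treats the smoothing of threshold rules (Bühlmann and Yu, 2002), stability (Soloff, Barber and Willett, 2024) and strongly convex problems (arXiv:2612.09341). Closest in spirit is Larsen (2023), who proved that bagging is an optimal learner for noiseless classification; see also Montasser (2026). These works do not give deviation rates for noisy, misspecified model selection.

We prove two results. First, a bootstrap of effective size $m\le n$ satisfies, for any fixed $\kappa>0$,
$$
\mathbb P\big(R(\bar f)-R^*>x/m\big)\le x^{-(1-\kappa)n/m}\qquad\text{for all }x\ge C\log M,
$$
and the exponent $n/m$ is sharp. Second, choosing $m$ well gives the best guarantee available to any resampling scheme. For large $n$ that guarantee is
$$
\frac{\log M}{n}\Big(1+\frac{\log(1/\delta)}{\log\log M}\Big).
$$
So, as $M$ grows, resampling is fully optimal precisely when $1/\delta$ is at most a power of $\log M$.

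Section 2 defines the ensemble. Section 3 gives its tail bound and Section 4 the exact rate. Section 5 contains two examples, and Section 6 discusses limitations. The two theorems are proved in the appendices.

## 2 The Ensemble Algorithm

### 2.1 Model Specification

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with law $P$, and let $P_n$ be their empirical law. Let $\mathcal F$ be a fixed set of at most $M$ predictors, where $M\ge2$. The loss of $f$ at $z$ is $\ell_f(z)$ and its risk is $R(f)=P\ell_f$. Fix $f^*\in\mathcal F$ with $R(f^*)=R^*$. For a probability vector $\nu$ on $\mathcal F$, put $f_\nu=\sum_f\nu(f)f$.

### 2.2 The Algorithm

Choose an integer $1\le m\le n$ and put $a=m/n$. We consider two laws for the weights:
$$
\text{(B)}\quad \mathbf w\sim m\cdot\mathsf{Dir}(a,\dots,a),\qquad\qquad
\text{(E)}\quad \mathbf w\sim\mathsf{Mult}(m;1/n,\dots,1/n).
$$
When $m=n$, (B) is the Bayesian bootstrap used in BBEM and (E) is Efron's bootstrap. Define
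$$
L_{\mathbf w}(f)=\sum_{i=1}^n w_i\ell_f(Z_i).
$$

> **Algorithm 1.**
> 1. Draw $\mathbf w$ from (B) or (E).
> 2. Find $\hat f\in\mathcal F$ with $L_{\mathbf w}(\hat f)\le\min_{\mathcal F}L_{\mathbf w}+\Delta$.
> 3. Perform steps 1 and 2 independently $K$ times and return the average $\bar f$ of the results.

Step 2 may use any measurable, possibly randomized, search rule. The constant $\Delta\ge0$ bounds its error. With $\Delta=0$, each replicate is a MAP estimate for the weighted loss under a uniform prior.

We write $\mathbb E^*$ and $\mathbb P^*$ for expectation and probability given the data. The case $K=\infty$ means $\bar f=\mathbb E^*\hat f$.

## 3 Deviation Bounds

We work under the following conditions.

- **(A1)** $0\le\ell_f\le1$ for all $f\in\mathcal F$.
- **(A2)** There is $\alpha\in(0,1]$ such that, for all $\nu$ and $z$,
$$\ell_{f_\nu}(z)\le \mathbb E_{f\sim\nu}\,\ell_f(z)-\alpha\operatorname{Var}_{f\sim\nu}\ell_f(z).$$
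- **(A3)** Either $K=\infty$, or $K$ is even and $K\ge n$.

For squared loss with responses and predictions in $[0,1]$, (A2) holds with $\alpha=1/4$. Indeed, $\ell_{f_\nu}=\mathbb E_\nu\ell_f-\operatorname{Var}_\nu f$ and $\operatorname{Var}_\nu\ell_f\le4\operatorname{Var}_\nu f$. By inequality (4) below, (A2) also holds for every bounded exp-concave loss. Nothing is assumed about how $P$ relates to $\mathcal F$.

**Theorem 3.1.** *Assume (A1)–(A3) and let $\kappa\in(0,1)$. There is $C=C(\alpha,\kappa)$ such that, for either weight law, every $m\le n$ and every $x\ge C(\log M+\Delta)$,*
$$
\mathbb P\Big(R(\bar f)-R^*>\frac xm\Big)\le\min\Big\{x^{-(1-\kappa)n/m},\ 5\exp\Big(-\frac{nx^2}{Cm^2}\Big)\Big\}.\tag{1}
$$

*Proof.* See Appendix A. ∎

For the ordinary bootstrap $m=n$, the theorem gives, with probability at least $1-\delta$,
$$
R(\bar f)-R^*\le\frac{C(\log M+\Delta)+\delta^{-1/(1-\kappa)}}{n}.
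$$
The confidence term is added to $\log M$ and does not multiply it. This is the source of the factor $\log\log M$ in the next section.

The proof distinguishes two cases. If the replicates disagree, (A2) rewards their average. This is the ambiguity decomposition of Krogh and Vedelsby (1995), and its use to offset random error follows Audibert (2007) and Liang, Rakhlin and Sridharan (2015).

The difficult case is agreement on a poor candidate. We show that this candidate must then remain nearly optimal, with a large margin, when independent data perturb the loss. We measure the margin by a statistic with Gaussian concentration. An exchange of blocks of observations shows that the statistic is typically small.

## 4 The Exact Rate

A *resampling ensemble* draws nonzero weight vectors in $[0,\infty)^n$, together with convex mixing coefficients, from any joint law that does not depend on the data. It minimizes each weighted loss exactly over $\mathcal F$, breaks ties by any rule, and returns the mixture of the minimizers. Averaging over a fixed law of $\mathbf w$ is also allowed. The law may depend on $n$, $\delta$ and $\mathcal F$.

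This class includes bagging, subsampling, averaging over folds, all Dirichlet schemes, and mixtures of these.

Consider squared loss with responses and predictions in $[0,1]$. Let $\mathcal R(n,M,\delta)$ be the infimum of the numbers $y$ for which some resampling ensemble satisfies
$$
\mathbb P\big(R(\bar f)-R^*>y\big)\le\delta
$$
for every covariate space, every $P$ and every $\mathcal F$ with $|\mathcal F|\le M$.

**Theorem 4.1.** *For all $n\ge1$, $M\ge16$ and $0<\delta\le1/16$, with absolute implied constants,*
$$
\mathcal R(n,M,\delta)\asymp\min\left\{1,\ \frac{\log M}{n}+\min\Big\{\frac{\log M}{\log\log M}\cdot\frac{\log(1/\delta)}{n},\ \sqrt{\frac{\log(1/\delta)}{n}}\Big\}\right\}.\tag{2}
$$
*Algorithm 1 with $\Delta=0$ attains this rate under (A3), with either weight law. One takes $m=n$ if the square root is the smaller term of the inner minimum, and otherwise*
$$
m=\min\Big\{n,\ \max\Big\{1,\Big\lfloor\frac{n\log\log M}{2\log(1/\delta)}\Big\rfloor\Big\}\Big\}.\tag{3}
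$$

*Proof.* See Appendix B. ∎

For $n\ge(\log M)^2\log(1/\delta)$, the ratio of (2) to the rate of the star estimator is of order
$$
1+\frac{\min\{\log M,\ \log(1/\delta)\}}{\log\log M}.
$$
The size (3) resembles the block size $n/\log(1/\delta)$ of median-of-means estimators, enlarged by the factor $\log\log M$.

## 5 Examples

### 5.1 A two-model example

Two candidates suffice to show that the exponent in (1) is sharp. Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$.

**Proposition 5.1.** *Let $K=\infty$, $\Delta=0$ and $m/n\to a_0\in(0,1]$. For squared loss and either weight law,*
$$
\liminf_{n\to\infty}\ \sup_{P,\,|\mathcal F|=2}\mathbb P\big(R(\bar f)-R^*>x/m\big)\ \ge\ x^{-1/a_0-o(1)}\qquad(x\to\infty).
$$

*Proof.* Fix $x\ge1$. Let $Y$ be Bernoulli with mean $1/2-m^{-1/2}$, and let $f_\pm=1/2\pm xm^{-1/2}$. Put $\phi=\mathbb P^*(\hat f=f_+)$. Direct calculation gives
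$$
m\big(R(\bar f)-R^*\big)=4x\phi\,\{1-x(1-\phi)\}.
$$
This exceeds $x$ when $1-\phi\le1/(4x)$.

A replicate chooses between $f_+$ and $f_-$ by comparing the weighted mean of $Y$ with $1/2$. Lemma A.3(b) therefore gives $\phi=\Phi(2\sqrt m(\bar Y-1/2))+o_P(1)$. The argument of $\Phi$ converges in law to $\mathsf N(-2,a_0)$. Hence the lower limit is at least
$$
\bar\Phi\Big(\frac{2+\bar\Phi^{-1}(1/(4x))}{\sqrt{a_0}}\Big)=x^{-1/a_0-o(1)}.\qquad∎
$$

### 5.2 A large-$p$ example

Let $X\in\mathcal X\subset\mathbb R^p$ and $|Y|\le1$. For $1\le s\le\min(n,p)$, let $\mathcal L_s$ consist of the linear functions with at most $s$ nonzero coefficients that are bounded by $1$ in absolute value on $\mathcal X$. Let each replicate minimize weighted squared error over $\mathcal L_s$. Put
$$
H=s\log(16pn/s^2),
$$
which has the usual order $s\log(ep/s)$ when $p\ge n$.

**Corollary 5.2.** *Assume (A3), and choose $m$ by (3) with $H$ in place of $\log M$. For every such distribution of $(X,Y)$, with probability at least $1-\delta$,*
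$$
R(\bar f)\le\inf_{f\in\mathcal L_s}R(f)+C\,\frac Hn\Big(1+\frac{\log(1/\delta)}{\log H}\Big),
$$
*where $C$ is absolute. For $\delta\ge H^{-1/2}$ this choice is the ordinary bootstrap, $m=n$.*

*Proof.* For a fixed support, the functions form the unit ball, in the supremum norm, of a space of dimension at most $s$. This ball has an $(s/n)$-net of size at most $(3n/s)^s$. The union $\mathcal F$ of these nets has at most $e^H$ elements.

The loss $(y-f)^2/4$ satisfies (A1) and (A2) and is $1$-Lipschitz in $f$. Rounding a replicate to the net gives a replicate on $\mathcal F$ with $\Delta\le s\le H$. Rounding all replicates changes the risk of their average by at most $s/n$.

Apply (1) with $\kappa=1/2$ and $x$ a large multiple of $H$. If the floor in (3) is zero, the claim is trivial. Otherwise the failure probability is at most $H^{-n/(2m)}\le\delta$, and $x/m$ has the stated order. ∎

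No eigenvalue condition, minimum signal strength or linearity of the regression function is used.

## 6 Further Discussion

Resampling converts a model search with worst-case error $\sqrt{\log M/n}$ into a procedure with error $\log M/n$ on most data sets. Theorem 4.1 says exactly how far the confidence level can be raised before this rate is lost. Better choices of data-independent weights cannot move that boundary.

The results concern prediction under bounded losses. They do not address recovery of a true support. A local search such as EM is covered whenever its weighted loss is within $\Delta$ of the minimum, and an error $\Delta=O(\log M)$ is harmless. We do not prove that a particular EM algorithm achieves this accuracy.

BBEM also samples covariates, with probabilities that depend on the data. That step enters the upper bound only through $\Delta$, and it lies outside the class in Theorem 4.1. Whether it can improve on (2) remains open.

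## Appendix A: Proof of Theorem 3.1

### A.1 Three lemmas

The first two lemmas replace maxima by log-sum-exp functions. The second is a martingale analogue of the comparison argument of Chatterjee (2005). For an array, $\|\cdot\|$ denotes the largest absolute entry.

**Lemma A.1.** *Let $U$ be a bounded random array indexed by $(g,b)$, where each index takes at most $N$ values. For a fixed array $u$, put*
$$
\tau(u)=\max_g\mathbb E_U\min_b\,(U+u)(g,b).
$$
*Let $h_1,\dots,h_q$ be independent random arrays with sum $S$. Suppose that, for some $\beta>0$,*
$$
\mathbb E\big[h_i(g,b)^2e^{9\beta\|h_i\|}\big]\le v/q\qquad\text{for all }i,g,b.
$$
*Then there is a random variable $\Psi$ such that $|\tau(S)-\Psi|\le(\log N)/\beta$ and*
$$
\mathbb Ee^{\lambda(\Psi-\mathbb E\Psi)}\le e^{\lambda^2v/2}\qquad\text{for }|\lambda|\le\beta.
$$

*Proof.* Define
$$
\psi_g(u)=-\frac1\beta\,\mathbb E_U\log\sum_be^{-\beta(U+u)(g,b)},\qquad
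\psi(u)=\frac1\beta\log\sum_ge^{\beta\psi_g(u)},
$$
and put $\Psi=\psi(S)$. The two smoothing errors have opposite signs, so $|\psi-\tau|\le(\log N)/\beta$.

The gradient $\pi_u=\nabla\psi(u)$ is a probability vector on pairs $(g,b)$. Its entries are products of a Gibbs weight in $g$ and an averaged Gibbs weight in $b$. Adding $h$ to $u$ multiplies each factor by at most $e^{2\beta\|h\|}$. Therefore
$$
|\psi(u+h)-\psi(u)|\le\min\big\{\|h\|,\ e^{4\beta\|h\|}\pi_u(|h|)\big\}.
$$

Let $\mathbb E_i$ denote expectation given $h_1,\dots,h_i$, and put $D_i=\mathbb E_i[\psi(S)-\psi(S-h_i)]$. The martingale differences of $\Psi$ are $D_i-\mathbb E_{i-1}D_i$. Moreover,
$$
|D_i|\le\|h_i\|,\qquad D_i^2\le e^{8\beta\|h_i\|}\,\bar\pi(h_i^2),
$$
where the probability vector $\bar\pi=\mathbb E_{i-1}\pi_{S-h_i}$ does not depend on $h_i$. For $|\lambda|\le\beta$,
$$
\log\mathbb E_{i-1}e^{\lambda(D_i-\mathbb E_{i-1}D_i)}
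\le\mathbb E_{i-1}\big(e^{\lambda D_i}-1-\lambda D_i\big)
\le\frac{\lambda^2}2\,\mathbb E_{i-1}\big[D_i^2e^{\beta|D_i|}\big]\le\frac{\lambda^2v}{2q}.
$$
Iterating over $i$ completes the proof. ∎

**Lemma A.2.** *Let $Y_1,\dots,Y_q$ be martingale differences in $\mathbb R^{\mathcal F}$, and let $Y_1',\dots,Y_q'$ be independent centered vectors. Suppose that each of these vectors has oscillation (maximum minus minimum) at most $\omega$. Suppose also that, for some $\eta\ge0$ and all $l,f,g$,*
$$
e^2\,\mathbb E\big(Y'_l(f)-Y'_l(g)\big)^2\le\mathbb E\big[(Y_l(f)-Y_l(g))^2\mid\text{past}\big]+\eta/q.
$$
*Then, for every fixed $u\in\mathbb R^{\mathcal F}$,*
$$
\mathbb E\max_f\Big(u+\sum_lY'_l\Big)(f)\le\mathbb E\max_f\Big(u+\sum_lY_l\Big)(f)+\omega\log M+\eta/\omega.
$$

*Proof.* Let $\Lambda(u)=\omega\log\sum_fe^{u(f)/\omega}$, and let $G_u=\nabla\Lambda(u)$. The second derivative of $\Lambda$ in direction $y$ is $\operatorname{Var}_{G_u}(y)/\omega$. If $y$ has oscillation at most $\omega$, then $G_{u+ty}/G_u\in[e^{-1},e]$ for $0\le t\le1$. Taylor's formula gives
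$$
\frac{\operatorname{Var}_{G_u}(y)}{2e\omega}\le\Lambda(u+y)-\Lambda(u)-G_u(y)\le\frac{e\operatorname{Var}_{G_u}(y)}{2\omega}.\tag{4}
$$
Since $\operatorname{Var}_G(y)=\frac12\sum_{f,g}G(f)G(g)(y(f)-y(g))^2$, the hypothesis implies, for every $u$,
$$
\mathbb E\Lambda(u+Y'_l)\le\mathbb E[\Lambda(u+Y_l)\mid\text{past}]+\eta/(q\omega).
$$
Take the two sequences independent of each other. Apply this inequality conditionally at $u+\sum_{j<l}Y_j+\sum_{j>l}Y'_j$ and sum over $l$. Finally use $\max u\le\Lambda(u)\le\max u+\omega\log M$. ∎

For the last lemma, fix the data. For a function $h$ with values in $[-1,1]$, put
$$
W(h)=\sum_i(w_i-a)h(Z_i),\qquad |h|_n^2=m\operatorname{Var}_{P_n}(h).
$$

**Lemma A.3.** *Both weight laws have the following properties, with an absolute constant $C_0$.*

*(a) $\mathbb E^*e^{\lambda W(h)}\le e^{\lambda^2|h|_n^2}$ for $|\lambda|\le1/4$.*

*(b) If $|h|_n>0$, then $\sup_t\big|\mathbb P^*(W(h)\ge t|h|_n)-\bar\Phi(t)\big|\le C_0/|h|_n$.*

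*(c) There is a filtration $(\mathcal H_l)_{l=0}^m$, not depending on $h$ and with $\mathcal H_0$ trivial, with the following property. The increments of $\mathbb E^*[W(h)\mid\mathcal H_l]$ are bounded by the oscillation of $h$ and have conditional variance at least $|h|_n^2/(8m)$.*

*(d) Let $F=\max_f\{c_f+W(h_f)\}$ be a maximum of at most $M$ terms, with constants $c_f$. Suppose $F\ge0$ and $|h_f|_n\le\rho$ for all $f$, where $\rho\ge36$. Then, for $u\ge0$,*
$$
\mathbb P^*\big(F>2\mathbb E^*F+C_0(\log M+\rho)+\rho u\big)\le C_0e^{-u}.
$$

*Proof.* Since $\sum_i(w_i-a)=0$, we may center $h$ under $P_n$. Write $h_i$ for its centered values, so that $|h_i|\le2$ and $a\sum_ih_i^2=|h|_n^2\le m$.

Under (B), write $\mathbf w=m\boldsymbol\gamma/\Gamma$, where the $\gamma_i$ are independent $\mathsf{Gamma}(a)$ variables and $\Gamma=\sum_i\gamma_i$. Then $\Gamma\sim\mathsf{Gamma}(m)$ is independent of $\mathbf w$, and $\mathbb E^*[\boldsymbol\gamma\mid\mathbf w]=\mathbf w$.

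(a) For $|c|\le1/2$ we have $\mathbb E^*e^{c(\gamma_i-a)}=(e^{-c}/(1-c))^a\le e^{ac^2}$. Jensen's inequality then gives the claim for (B). Under (E), the moment generating function is
$$
\Big(\frac1n\sum_ie^{\lambda h_i}\Big)^m\le\exp\Big(a\lambda^2\sum_ih_i^2\Big).
$$

(b) Under (E) this is the Berry–Esseen theorem. Under (B), put $y=t|h|_n$. The event $W(h)\ge y$ is the event
$$
\sum_i(\gamma_i-a)(h_i-y/m)\ge y.
$$
This sum has variance $|h|_n^2(1+t^2/m)$. Also $\mathbb E^*|\gamma_i-a|^3\le7a$ and $|h_i-y/m|\le2+|t|/\sqrt m$. By the Berry–Esseen theorem, the probability is
$$
\bar\Phi\big(t/\sqrt{1+t^2/m}\big)+O(1/|h|_n).
$$
The first term differs from $\bar\Phi(t)$ by $O(1/m)$ uniformly in $t$. For $t^2\le m$ this follows from the mean value theorem, and for $t^2>m$ from the normal tail bound. Finally, $1/m\le1/|h|_n$.

(c) Under (E), reveal the $m$ draws in turn. Under (B), use the Pólya urn of Blackwell and MacQueen (1973): given $\mathbf w$, draw indices $I_1,I_2,\dots$ independently from $\mathbf w/m$, and reveal them in turn.

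Let $p_l=\mathbb E^*[\mathbf w/m\mid I_1,\dots,I_l]$. For $l<m$, every entry of $p_l$ is at least $a/(m+l)\ge1/(2n)$. Given the past, $I_{l+1}$ has law $p_l$, and the next increment is
$$
\frac m{m+l+1}\big(h_{I_{l+1}}-p_l(h)\big).
$$
It is bounded as claimed, and its conditional variance is at least $\frac14\operatorname{Var}_{p_l}(h)\ge\frac18\operatorname{Var}_{P_n}(h)$.

(d) Put $\Gamma=m$ under (E). In both cases define
$$
\tilde F=\max_f\{c_f+(\Gamma/m)W(h_f)\}.
$$
The vector $\big((\Gamma/m)W(h_f)\big)_f$ is a sum of $m$ independent vectors. Under (E), these correspond to the draws. Under (B), split each $\gamma_i$ into $m$ independent $\mathsf{Gamma}(1/n)$ variables. Each summand then has the form $\zeta\sum_iD_ih_{f,i}$, where $\zeta\sim\mathsf{Exp}(1)$ and $D\sim\mathsf{Dir}(1/n,\dots,1/n)$ are independent. Its maximum norm is at most $2\zeta$, and
$$
\mathbb E^*\Big(\sum_iD_ih_{f,i}\Big)^2=\frac{|h_f|_n^2}{2m},\qquad \mathbb E\,\zeta^2e^{\zeta/2}=16.
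$$
Thus, for both laws, Lemma A.1 applies with $\beta=1/36$ and $v=8\rho^2$. Taking $\lambda=\pm1/\rho$, we obtain a number $\mu$ such that
$$
\mathbb P^*\big(|\tilde F-\mu|>36\log M+\rho u\big)\le2e^{4-u}.\tag{5}
$$

The events $\{\Gamma\le m\}$ and $\{\Gamma\ge m\}$ are independent of $F$. Each has probability at least an absolute constant $c_0>0$. Also $c_f\le\mathbb E^*F$ for all $f$.

On $\{\Gamma\le m,\ F\le2\mathbb E^*F\}$, convexity gives $\tilde F\le2\mathbb E^*F$. This event has probability at least $c_0/2$. Hence (5) implies $\mu\le2\mathbb E^*F+36\log M+O(\rho)$.

On $\{\Gamma\ge m,\ F>\mathbb E^*F\}$, the term attaining $F$ has $W(h_f)>0$, so $\tilde F\ge F$. Thus $\mathbb P^*(F>y)\le\mathbb P^*(\tilde F>y)/c_0$ for $y\ge\mathbb E^*F$. A second use of (5) proves the claim. ∎

### A.2 Agreement on a poor candidate is rare

Define
$$
L(f)=a\sum_i\ell_f(Z_i),\qquad \xi(f)=L(f)-mR(f),\qquad r(f)=m\big(R(f)-R^*\big),
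$$
and the pseudometrics
$$
d(f,g)=\sqrt{m\operatorname{Var}_P(\ell_f-\ell_g)},\qquad d_n(f,g)=|\ell_f-\ell_g|_n.
$$
Note that $L_{\mathbf w}(f)=L(f)+W(\ell_f)$. For conditionally independent replicates $\hat f$ and $\hat f'$, put
$$
\bar r=\mathbb E^*r(\hat f),\qquad V=\mathbb E^*d(\hat f,\hat f')^2.
$$

We choose constants in the following order. First put $\theta=\kappa/24$ and $k=\lceil2400/\theta^2\rceil$. In this subsection, the constants in $O(\cdot)$ depend only on $\alpha$ and $\theta$. Next take $\varepsilon>0$ sufficiently small in terms of $\alpha$ and $\theta$. Finally take $C_1$ sufficiently large in terms of $\alpha,\theta,\varepsilon$.

Fix a level $x$ with $C_1(\log M+\Delta)\le x\le m$, and set
$$
\sigma=\frac x{20k},\qquad t=\max\Big\{\sqrt{2(1-\theta)\log x},\ \frac{\varepsilon^2x}{\sqrt m}\Big\},\qquad\rho=\frac\sigma t.
$$
By the choice of $C_1$, we have $\log M+\Delta\le\varepsilon^4x$ and $t^2\le\varepsilon^4x$. Also $x$, $t$ and $\rho$ exceed any required constant. We will prove
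$$
\mathbb P\big(x\le\bar r<2x,\ V\le16x/\alpha\big)\le2\exp\Big(-\frac{(1-11\theta)t^2}{2a}\Big).\tag{6}
$$

**(R1) A regular event.** Let $\Omega$ be the event that, for all $f,g\in\mathcal F$,
$$
|d(f,g)-d_n(f,g)|\le\varepsilon\sqrt x,\qquad|\xi(f)-\xi(g)|\le\varepsilon\sqrt x\,d(f,g)+\varepsilon x.
$$
We use Theorem 10 of Maurer and Pontil (2009). For $n\ge2$ iid variables in $[0,1]$, it states that the square root of the unbiased sample variance is within $\sqrt{2u/(n-1)}$ of the standard deviation, with probability at least $1-2e^{-u}$.

Together with Bernstein's inequality, this gives, for a fixed pair and with probability at least $1-4e^{-u}$,
$$
|d-d_n|\le\sqrt a\,(1+\sqrt{8u}),\qquad|\xi(f)-\xi(g)|\le\sqrt{2au}\,d+2au.
$$
Take $u=\varepsilon^2x/(32a)$. A union bound gives
$$
\mathbb P(\Omega^c)\le4M^2e^{-u}\le e^{-t^2/(2a)}.
$$
Let $\mathcal E$ be the intersection of $\Omega$ with the event in (6). In (R2)–(R4) we fix data in $\mathcal E$.

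**(R2) A central candidate.** Define
$$
J(g)=\mathbb E^*\max_f\{L_{\mathbf w}(g)-L_{\mathbf w}(f)\}=L(g)-\mathbb E^*\min_f L_{\mathbf w}(f)\ \ge0.
$$
Lemma A.3(a), with a maximum of exponentials bounded by their sum, gives
$$
\mathbb E^*\max_{f,g}\{W(\ell_g-\ell_f)-\varepsilon d_n(f,g)^2\}\le\frac{2\log M}\varepsilon.
$$
Substitute for $f$ the replicate $\hat f$ computed from $\mathbf w$, and for $g$ an independent replicate $\hat f'$. Since $\mathbb E^*W(\ell_{\hat f'})=0$,
$$
\mathbb E^*J(\hat f)\le\Delta-\mathbb E^*W(\ell_{\hat f})
\le\Delta+\varepsilon(2V+2\varepsilon^2x)+\frac{2\log M}\varepsilon=O(\varepsilon x).
$$
Apply Markov's inequality twice to the law of $\hat f'$. It yields a candidate $g$ with
$$
J(g)=O(\varepsilon x),\qquad\mathbb E^*d(\hat f,g)^2\le3V=O(x).\tag{7}
$$
In particular, $J(g)\le\sigma/8$. Since $L(f)-L(g)=J(f)-J(g)$,
$$
\bar r-r(g)\le\mathbb E^*J(\hat f)+\mathbb E^*|\xi(\hat f)-\xi(g)|=O(\varepsilon x).
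$$
Hence $g$ belongs to the deterministic set
$$
\mathcal G=\{f\in\mathcal F:r(f)\ge x/2\}.
$$
If $\mathcal G$ is empty, then so is $\mathcal E$, and (6) follows. Assume from now on that $\mathcal G$ is nonempty.

**(R3) The central candidate has a margin.** We claim that
$$
L(f)-L(g)+\sigma\ge t\,d_n(f,g)\qquad\text{for all }f.\tag{8}
$$
The left side is at least $\sigma-J(g)\ge\sigma/2$. If $t=\varepsilon^2x/\sqrt m$, the right side is at most $\varepsilon^2x\le\sigma/2$, and (8) holds.

Otherwise $t=\sqrt{2(1-\theta)\log x}$. Suppose that (8) fails for some $f$. Then $d_n(f,g)\ge\sigma/(2t)$, and Lemma A.3(b) gives
$$
\mathbb P^*\big(L_{\mathbf w}(g)-L_{\mathbf w}(f)>\sigma\big)\ge\bar\Phi(t)-O(t/x)\ge x^{-1+3\theta/4}.\tag{9}
$$
On this event, $L_{\mathbf w}(g)-L_{\mathbf w}(\hat f)>\sigma-\Delta\ge3\sigma/4$. Put $\rho_1=x^{1-\theta/4}$. Then either $d_n(\hat f,g)>\rho_1$, or
$$
F:=\max_{f':\,d_n(f',g)\le\rho_1}\{L_{\mathbf w}(g)-L_{\mathbf w}(f')\}>3\sigma/4.
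$$
By (7) and the definition of $\Omega$, the first alternative has probability $O(x/\rho_1^2)=O(x^{-1+\theta/2})$.

For the second, note that $F\ge0$ and $\mathbb E^*F\le J(g)\le\sigma/8$. Also $C_0(\log M+\rho_1)+\rho_1\log x\le\sigma/2$. Lemma A.3(d) with $u=\log x$ bounds its probability by $C_0/x$.

For large $x$ these two bounds contradict (9), which proves (8). Since $t\varepsilon\sqrt x\le\varepsilon^3x\le\sigma$, we conclude that
$$
L(f)-L(g)+2\sigma\ge t\,d(f,g)\qquad\text{for all }f.\tag{10}
$$

**(R4) The margin survives independent noise.** Partition $\{1,\dots,n\}$ into fixed blocks $B_1,\dots,B_k$, each of size at most $2n/k$. Let $Z'$ be an independent copy of the sample, and let $\mathbb E'$ denote expectation over it. Put
$$
\xi_j(f)=a\sum_{i\in B_j}\big(\ell_f(Z_i)-R(f)\big),
$$
and define $\xi'_j$ in the same way from $Z'$. We claim that, for each $j$ and each sign,
$$
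\mathbb E'\max_f\Big\{L(g)-L(f)\pm\frac2\theta\big(\xi'_j(g)-\xi'_j(f)\big)\Big\}=O(\varepsilon x).\tag{11}
$$

Let $q=\lfloor m/k\rfloor\ge m/(2k)$. Take the martingale of Lemma A.3(c) for the vector $(-W(\ell_f))_f$. Combine its first $kq$ increments into consecutive groups of $k$, with sums $Y_1,\dots,Y_q$. Each $Y_l$ has oscillation at most $2k$. The conditional variance of $Y_l(f)-Y_l(f')$ is at least $k\,d_n(f,f')^2/(8m)$.

Next divide $B_j$ into $q$ groups, possibly empty, of size at most $5/a$. This writes $\mp(2/\theta)\xi'_j$ as a sum of independent centered vectors $Y'_1,\dots,Y'_q$. Each has oscillation at most $20/\theta\le2k$, and
$$
e^2\,\mathbb E'\big(Y'_l(f)-Y'_l(f')\big)^2
\le\frac{20e^2}{\theta^2}\,\frac{d(f,f')^2}m
\le\frac{k\,d(f,f')^2}{16m}
\le\frac{k\,d_n(f,f')^2}{8m}+\frac{\varepsilon^2x}q.
$$
Apply Lemma A.2 with $u(f)=L(g)-L(f)$, followed by conditional Jensen's inequality. The noise terms at the fixed candidate $g$ have mean zero. The left side of (11) is therefore at most $J(g)+2k\log M+\varepsilon^2x$, which proves (11).

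Each of the $2k$ maxima in (11) is nonnegative. Their maximum $\Xi$ thus satisfies $\mathbb E'\Xi=O(\varepsilon x)\le\sigma$. Combine (10) with weight $1-\theta$ and the definition of $\Xi$ with weight $\theta$. Using $\sigma=t\rho$, we get, for all $f$ and $j$,
$$
L(f)-L(g)-2|\xi'_j(f)-\xi'_j(g)|+3\sigma\ge(1-\theta)\,t\,\big(d(f,g)+\rho\big)-\theta\,\Xi.
$$

For arbitrary data and any $g\in\mathcal G$, now define
$$
A(g)=\min_{f,\,j,\,\pm}\frac{L(f)-L(g)\pm2\big(\xi'_j(f)-\xi'_j(g)\big)+3\sigma}{d(f,g)+\rho},
\qquad T=\max_{g\in\mathcal G}\mathbb E'A(g).
$$
We have shown that
$$
T\ge(1-2\theta)t\qquad\text{on }\mathcal E.\tag{12}
$$

**(R5) The statistic $T$ is often small.** We claim that
$$
\mathbb P(T<2\theta t)\ge\frac1{8k}.\tag{13}
$$
The proof exchanges observations between two samples, as in stability arguments (Bousquet and Elisseeff, 2002).

Suppose that (13) fails. In this step, let $g=g(Z)\in\mathcal G$ attain $T$, with ties broken in a fixed order.

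Given $Z$, apply Lemma A.1 to $A(g)$ as a function of $Z'$. The contribution of $Z'_i$ has entries bounded by $4/\rho$, with second moments at most $4/n$. We may therefore take $\beta=\rho/36$ and $v=4e$. The smoothing error is at most
$$
36\log(2kM)/\rho=O(\varepsilon^4t)\le\theta t/4.
$$
Taking $\lambda=-1$ shows that, when $T\ge2\theta t$, the conditional probability of $A(g)<\theta t$ is at most $e^{6-\theta t/2}\le1/(8k)$. So, with probability at least $1-1/(4k)$,
$$
L(g)-L(f)+2|\xi'_j(g)-\xi'_j(f)|+\theta t\,d(f,g)\le3\sigma\qquad\text{for all }f,j.\tag{14}
$$

Exchange block $B_j$ between $Z$ and $Z'$. Their joint law is unchanged. The loss $L$ becomes $L_j=L-\xi_j+\xi'_j$. The maximizer $g$ becomes a candidate $g_j$ that is independent of $(Z_i)_{i\in B_j}$. Thus, for each $j$, with probability at least $1-1/(4k)$,
$$
L_j(g_j)-L_j(f)+2|\xi_j(g_j)-\xi_j(f)|+\theta t\,d(f,g_j)\le3\sigma\qquad\text{for all }f.\tag{15}
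$$
By that independence and Chebyshev's inequality, with probability at least $1-k^2/(\theta t)^2$,
$$
|\xi_j(g_j)-\xi_j(f^*)|\le\frac{\theta t}k\,d(g_j,f^*).\tag{16}
$$
For large $t$, the failure probabilities sum to less than one. Fix an outcome on which (14)–(16) hold for every $j$.

Put $u_j=\xi_j(g)-\xi_j(g_j)$ and $u'_j=\xi'_j(g)-\xi'_j(g_j)$. Adding (14) at $f=g_j$ to (15) at $f=g$ gives
$$
u_j-u'_j+2|u_j|+2|u'_j|+2\theta t\,d(g,g_j)\le6\sigma.
$$
Hence $|u_j|+\theta t\,d(g,g_j)\le6\sigma$. Now use (14) at $f=f^*$, then (16) and the triangle inequality:
$$
\begin{aligned}
r(g)&=L(g)-L(f^*)-\sum_j\big(\xi_j(g)-\xi_j(f^*)\big)\\
&\le3\sigma-\theta t\,d(g,f^*)+\sum_j\Big\{|u_j|+\frac{\theta t}k\big(d(g,g_j)+d(g,f^*)\big)\Big\}\\
&\le3\sigma+6k\sigma<x/2.
\end{aligned}
$$
This contradicts $g\in\mathcal G$ and proves (13).

**(R6) Concentration of $T$.** Apply Lemma A.1 to $T$ as a function of $Z$, with $b=(f,j,\pm)$ and
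$$
h_i(g,b)=\frac{a\{\ell_f(Z_i)-\ell_g(Z_i)-R(f)+R(g)\}}{d(f,g)+\rho}.
$$
The array $U$ collects the remaining terms of $A(g)$. We have $\|h_i\|\le2a/\rho$ and $\mathbb Eh_i(g,b)^2\le a/n$. We may therefore take
$$
\beta=\frac{\theta\rho}{18a},\qquad v=ae^\theta.
$$
As before, $|T-\Psi|\le\theta t/4$.

Taking $\lambda=-1$ gives $\mathbb P(\Psi<\mathbb E\Psi-\theta t/2)<1/(8k)$. Together with (13), this forces $\mathbb E\Psi\le11\theta t/4$. By (12), it follows that $\Psi-\mathbb E\Psi\ge(1-5\theta)t$ on $\mathcal E$.

The value $\lambda=(1-5\theta)t/v$ is at most $\beta$, because $t^2\le\varepsilon^4x\le\theta\sigma/18$. Consequently,
$$
\mathbb P(\mathcal E)\le\exp\Big(-\frac{(1-5\theta)^2t^2}{2ae^\theta}\Big)\le\exp\Big(-\frac{(1-11\theta)t^2}{2a}\Big).
$$
With (R1), this proves (6).

### A.3 Completion of the proof

Suppose that $\bar r-\alpha V/8>x$. Then the event in (6) occurs at one of the levels $x,2x,4x,\dots$. Levels above $m$ cannot occur, since $\bar r\le m$. Sum (6) over the levels, using each of the two terms in the definition of $t$. For $x\ge C_1(\log M+\Delta)$, this gives
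$$
\mathbb P(\bar r-\alpha V/8>x)\le\min\Big\{7x^{-(1-\kappa/2)/a},\ 4\exp\Big(-\frac{\varepsilon^4nx^2}{4m^2}\Big)\Big\}.\tag{17}
$$

Let $D=mP(\ell_{\hat f}-\ell_{\hat f'})^2$ and $\bar V=\mathbb E^*D\ge V$. If $K=\infty$, then (A2) gives
$$
m\big(R(\bar f)-R^*\big)\le\bar r-\alpha\bar V/2\le\bar r-\alpha V/8.
$$

If $K$ is finite, arrange the replicates in pairs. The variance over all replicates is at least the average variance within pairs. By (A2), $m(R(\bar f)-R^*)$ is therefore at most the average of $K/2$ conditionally independent copies of
$$
\tfrac12\big(r(\hat f)+r(\hat f')\big)-\tfrac\alpha4D.
$$
This variable has mean $\bar r-\alpha\bar V/4$ and absolute value at most $m$. Its variance is at most $m\bar V$, because $(r(\hat f)-r(\hat f'))^2\le mD$ and $D\le m$. By Bernstein's inequality,
$$
m\big(R(\bar f)-R^*\big)\le\bar r-\alpha V/8+x/2,
$$
except with probability at most $e^{-c\alpha Kx/m}\le e^{-c\alpha x/a}$, where $c>0$ is absolute.

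In both cases, the probability in (1) is at most $e^{-c\alpha x/a}$ plus the right side of (17) evaluated at $x/2$. For large $x$, this is at most
$$
8(x/2)^{-(1-\kappa/2)/a}\le x^{-(1-\kappa)/a}.
$$
For the second bound in (1), we may assume $x\le m$, since the excess risk is at most one. Then $x/a\ge nx^2/m^2$, and the bound follows on enlarging $C$. ∎

## Appendix B: Proof of Theorem 4.1

Write $u=\log(1/\delta)$.

**Upper bound.** The excess risk never exceeds one. With $m=n$, the second bound in (1) gives excess risk $O(\log M/n+\sqrt{u/n})$ with probability at least $1-\delta$.

Now take $m$ from (3). If the floor there is zero, then $u\log M/(n\log\log M)\ge1$, and this branch of the bound is trivial. Otherwise apply the first bound in (1) with $\kappa=1/2$ and $x=C\log M$, where $C\ge1$. The failure probability is at most $(\log M)^{-n/(2m)}\le\delta$, and
$$
\frac xm\le C\,\frac{\log M}n\Big(1+\frac{4u}{\log\log M}\Big).
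$$

**Lower bounds.** As in Lecué and Mendelson (2013), we take $Y=0$. We specify each candidate through its loss, setting $f=\sqrt{\ell_f}$ with $\ell_f\in[1/4,3/4]$. Then $|f-\sqrt{1/2}|\le|\ell_f-1/2|$, so
$$
R(f_\nu)=\sum_f\nu(f)R(f)-P\operatorname{Var}_\nu f\ \ge\ \sum_f\nu(f)\big\{R(f)-P(\ell_f-1/2)^2\big\}.\tag{18}
$$
Fix any resampling ensemble and write its output as $f_\nu$.

*The confidence term.* Let $N\ge1$ be the largest integer with $(8N^2)^N+1\le M$, and put $Q=8N^2$. Then $N\asymp\log M/\log\log M$. Set
$$
h=\min\Big\{\sqrt{\frac u{12n}},\ \frac14\Big\},\qquad B=\min\Big\{\frac{Nh}4,\ \frac18\Big\}.
$$
The covariate consists of independent signs $\epsilon_0$ and $\epsilon_{lj}$, for $l\le N$ and $j\le Q$. Under $P_0$, all signs have mean zero. The law $P$ differs only in that $\epsilon_0$ has mean $-2h$. The candidates $f_0$ and $f_v$ have losses
$$
\ell_0=\frac12+B(\epsilon_0+h),\qquad
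\ell_v=\frac12+\frac BN\sum_{l=1}^N\epsilon_{l,v_l},\quad v\in\{1,\dots,Q\}^N.
$$
Under $P$, the candidate $f_0$ has risk $1/2-Bh$, and all others have risk $1/2$.

Fix any nonzero weight vector $\mathbf w\ge0$. Let $S_0$ and $S_{lj}$ be the weighted sample sums of the corresponding signs. If $f_0$ minimizes $L_{\mathbf w}$, then
$$
S_0<\frac1N\sum_{l=1}^N\min_{j\le Q}S_{lj}.
$$
In that case, $S_0$ is strictly smaller than all $Q$ sums in at least one row $l$. Under $P_0$, all these sums are iid. By symmetry and a union bound, the event has probability at most $N/(Q+1)$, whatever the weights.

The weights and mixing coefficients are independent of the data, so $\mathbb E_0\,\nu(f_0)\le N/(Q+1)<1/(8N)$. The event
$$
\mathcal A=\{\nu(f_0)\le1/(4N)\}
$$
therefore has $\mathbb P_0(\mathcal A)>1/2$. The second moment of $d\mathbb P_0/d\mathbb P$ under $\mathbb P$ is $(1-4h^2)^{-n}\le e^{6nh^2}$. By the Cauchy–Schwarz inequality,
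$$
\mathbb P(\mathcal A)>\tfrac14e^{-6nh^2}\ge\tfrac14\sqrt\delta\ge\delta.
$$

We have $P(\ell_v-1/2)^2=B^2/N$ and $P(\ell_0-1/2)^2\le4B^2$. On $\mathcal A$, (18) thus gives
$$
R(f_\nu)-R^*\ge\frac34Bh-\frac{2B^2}N\ge\frac{Bh}4\gtrsim\min\Big\{\frac{Nu}n,\ \sqrt{\frac un},\ 1\Big\}.\tag{19}
$$

*The complexity term.* This is a standard testing argument. Put $h^2=\min\{\log M/(2n),1\}$. Take $M$ independent signs and the losses $\ell_j=1/2+(h/4)\epsilon_j$.

When all signs have mean zero, some $j$ satisfies $\mathbb E_0\,\nu(f_j)\le1/M$. For this $j$, we have $\mathbb P_0(\nu(f_j)>1/2)\le2/M$. Let $P$ give $\epsilon_j$ mean $-h$ and leave the other signs unchanged. The second moment of $d\mathbb P/d\mathbb P_0$ under $\mathbb P_0$ is $(1+h^2)^n\le\sqrt M$. Hence
$$
\mathbb P\big(\nu(f_j)>1/2\big)\le(2/\sqrt M)^{1/2}\le2^{-1/2}.
$$
With probability greater than $\delta$, (18) now gives
$$
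R(f_\nu)-R^*\ge\frac{h^2}8-\frac{h^2}{16}\gtrsim\min\Big\{\frac{\log M}n,\ 1\Big\}.\tag{20}
$$
The larger of (19) and (20) has the order stated in (2). ∎
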